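\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EP}[1]{\ensuremath{(\mathrm{EP}_{#1})}}
\newcommand{\McK}[1]{\ensuremath{(\mathrm{McK}_{#1})}}
\newcommand{\GCM}[1]{\ensuremath{(\mathrm{GCM}_{#1})}}
\DeclareMathOperator{\sgn}{sgn}

\title{The entropy power, McKean and Gaussian completely monotone conditions form a strict hierarchy from order three on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy power, McKean and Gaussian completely monotone conjectures each assert one inequality per order $m$ of the time-derivative along the heat flow. G.~Wang proved that a measure satisfying the first up to some order satisfies the second up to that order. We find all the dimension-free relations between these inequalities. For a measure on $\RR^D$ with covariance $\sigma^2I_D$, they hold exactly for $m\le a$, $m\le b$ and $m\le c$ respectively, where $2\le a\le b\le c\le\infty$, and every such triple occurs in some dimension $D$. The proof uses three results on the real line that hold at all orders. A Gaussian with a small jump at the origin satisfies the entropy power conjecture, the fair coin satisfies the McKean conjecture, and every two-point law satisfies the Gaussian completely monotone conjecture.
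\end{abstract}
\vspace{1em}

We begin by recalling the three conjectures, which are surveyed in \cite{Led24}. Let $X_0\sim\mu_0$ be a random vector in $\RR^D$ with finite second moment, let $Z$ be an independent standard Gaussian vector, and let $\mu_t$ be the law of $X_0+\sqrt t Z$. Writing $h$ for the differential entropy and $I$ for the Fisher information, set
\[
y(t)=\frac2D\,h(\mu_t),\qquad N(t)=e^{y(t)},\qquad\text{so that}\qquad y'(t)=\frac1D\,I(\mu_t)
\]
by de Bruijn's identity. We call $\mu_0$ \emph{isotropic} if its covariance is $\sigma^2I_D$ with $\sigma>0$, and we then write $\sigma_t^2=\sigma^2+t$. Each conjecture asks that one of the following conditions hold for every $m\ge1$.
\begin{itemize}
\item The entropy power conjecture \cite{Tos15}:
\begin{equation}\tag{$\mathrm{EP}_m$}
(-1)^{m-1}N^{(m)}(t)\ge0\quad\text{for all }t>0.
\end{equation}
\item The McKean conjecture \cite[Section 12]{McK66}:
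\begin{equation}\tag{$\mathrm{McK}_m$}
(-1)^{m-1}y^{(m)}(t)\ge (m-1)!\,\sigma_t^{-2m}\quad\text{for all }t>0.
\end{equation}
\item The Gaussian completely monotone conjecture \cite{CG15}:
\begin{equation}\tag{$\mathrm{GCM}_m$}
(-1)^{m-1}y^{(m)}(t)\ge0\quad\text{for all }t>0.
\end{equation}
\end{itemize}
Condition \EP1 always holds, and so does \EP2 by Costa's theorem \cite{Cos85}. Condition \GCM m holds if $D\le2$ and $m\le4$, or $D\le4$ and $m\le3$ \cite{CG15,GYG22}. For log-concave measures, \EP3 holds \cite{Tos15}, as does \McK m for $D=1$ and $m\le5$ \cite{ZAG18}. Clearly \McK m implies \GCM m. Following a suggestion of Ledoux, Wang \cite{Wan24} proved that \EP m for all $m\le M$ implies \McK m for all $m\le M$. Since then, Gu and Sellke \cite{GS26} have found a measure on $\RR$ violating \GCM5, so that all three conjectures are false in general. They also fail for log-concave measures, and in every dimension \cite{GS26,ZFGW26a,ZFGW26b}.

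The three conditions are therefore properties that a given measure may or may not have, and Wang's theorem is one relation between them. This note strengthens that relation and then determines all the relations that hold independently of the dimension. Write $\partial=-\frac{d}{dt}$ and
\[
u(t)=\log(2\pi e\sigma_t^2)-y(t),\qquad \Delta_m(t)=\frac{\sigma_t^{2m}}{m!}\,\partial^mu(t).
\]
Thus $u$ is $2/D$ times the relative entropy of $\mu_t$ with respect to the Gaussian of the same mean and covariance. For $m\ge1$, $\partial^m u$ is the difference between the two sides of \McK m.

\begin{proposition}\label{p:implication}
Let $\mu_0$ be isotropic and $M\ge1$.
\begin{enumerate}
\item[(i)] Each of \EP M, \McK M, \GCM M implies the same condition at all lower orders.
\item[(ii)] The single condition \EP M implies that, for all $t>0$,
\[
\Delta_M(t)\ge\Delta_{M-1}(t)\ge\dots\ge\Delta_0(t)=u(t)\ge0 .
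\]
In particular it implies \McK m for all $m\le M$, with strict inequality unless $\mu_0$ is Gaussian.
\end{enumerate}
\end{proposition}

This is the easy half of our main result, which is the following.

\begin{proposition}\label{p:main}
Three sets of positive integers are the sets of orders $m$ at which \EP m, \McK m and \GCM m hold, for some isotropic measure in some dimension, if and only if they are of the form
\[
\{m\le a\},\qquad\{m\le b\},\qquad\{m\le c\}\qquad\text{with}\qquad 2\le a\le b\le c\le\infty .
\]
\end{proposition}

We call $(a,b,c)$ the \emph{type} of the measure. The types $(M,M,M)$ show that Wang's theorem cannot gain an order when $M\ge2$, even if its conclusion is weakened to \GCM{M+1}. The types $(2,\infty,\infty)$ and $(2,2,\infty)$ show that neither implication has a converse at any order $m\ge3$, even if the weaker condition is assumed at all orders. The dimension in our construction depends on the type, and we do not estimate it. By \cite{GYG22}, some types do not occur for $D\le4$.

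To reach the infinite entries we need non-Gaussian measures for which the conjectures are true at all orders. To our knowledge none was known, although mixtures of two Gaussians have served as a test case \cite{Che22}.

\begin{proposition}\label{p:examples}
Let $D=1$.
\begin{enumerate}
\item[(i)] Every two-point law satisfies \GCM m for all $m$, and violates \EP m for all $m\ge3$.
\item[(ii)] The fair coin $\frac12(\delta_{-1}+\delta_1)$ satisfies \McK m for all $m$.
\item[(iii)] For all small enough $\varepsilon>0$, the density $(1+\varepsilon\sgn x)\,e^{-x^2/2}/\sqrt{2\pi}$ satisfies \EP m for all $m$.
\end{enumerate}
\end{proposition}

The conditions pass from $\mu_0$ to $\mu_s$. So the first assertion of (i) covers all mixtures of two Gaussians of equal variance, and (iii) gives smooth non-Gaussian measures of type $(\infty,\infty,\infty)$.

Besides these examples, the proof of Proposition~\ref{p:main} uses two known phase transitions of the Gaussian channel: the all-or-nothing transition for a sparse Bernoulli input \cite{RXZ19}, and the transition of capacity-achieving codes at their design noise level \cite{PSS07,MGS10}. We derive below the forms that we need. Products of measures were used for these conjectures in \cite{ZFGW26a,ZFGW26b}, to raise the dimension of counterexamples.

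Two observations are used throughout. First, let $J(t)$ be the mutual information between $X_0$ and $X_0+\sqrt tZ$. Then
\begin{equation}\label{e:basic}
u(t)=\log\frac{\sigma_t^2}{t}-\frac2DJ(t),\qquad 0\le u(t)\le\log\frac{\sigma_t^2}{t},\qquad u'(t)\le0 .
\end{equation}
Here $u\ge0$ is the maximum entropy property of the Gaussian and $u'\le0$ is the Cram\'er--Rao bound. Both need only that the covariance have trace at most $D\sigma^2$. Second, put
\[
G(t)=\sigma_t^2\big(1-e^{-u(t)}\big)=\sigma_t^2-\frac{N(t)}{2\pi e}.
\]
For $m\ge2$, the conditions \EP m, \McK m and \GCM m read respectively
\begin{equation}\label{e:conditions}
\partial^mG\ge0,\qquad\partial^mu\ge0,\qquad\partial^{m-1}\big(\sigma_t^{-2}+\partial u\big)\ge0 .
\end{equation}
The letters $C$ and $\eta$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Proposition~\ref{p:implication}]
(i) By Lemma~\ref{l:apriori}(i) below, $y^{(m)}=O(t^{-m})$ for $m\ge1$. Since $N\le2\pi e\sigma_t^2$, Fa\`a di Bruno's formula gives $N^{(m)}=O(\sigma_t^2t^{-m})$. So, as $t\to\infty$, both $y^{(m)}$ and $u^{(m)}$ tend to $0$ for $m\ge1$, and $N^{(m)}$ tends to $0$ for $m\ge2$. Integrating an inequality over $(t,\infty)$ thus gives the one of the previous order. The exception is \EP1, which always holds.

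(ii) Call $f$ \emph{$M$-monotone} if $\partial^mf\ge0$ for $0\le m\le M$. We use two standard facts, which follow from the formulas of Leibniz and Fa\`a di Bruno. A product of $M$-monotone functions is $M$-monotone, and so is $g\circ f$ if $f$ is $M$-monotone and $g$ and all its derivatives are nonnegative.

By \eqref{e:basic}, $0\le G\le\sigma^2$. By Costa's theorem $G$ is convex, so being bounded it is nonincreasing. Together with (i), this shows that $G$ is $M$-monotone. Hence so is $G/\sigma_t^2$, which takes values in $[0,1)$. Now
\[
\sigma_t^2u=G\cdot g\big(G/\sigma_t^2\big),\qquad\text{where}\quad g(x)=\frac{-\log(1-x)}{x}=\sum_{j\ge0}\frac{x^j}{j+1},
\]
so $\sigma_t^2u$ is $M$-monotone. For $1\le m\le M$ this says that $\sigma_t^2\,\partial^mu-m\,\partial^{m-1}u\ge0$, that is, $\Delta_m\ge\Delta_{m-1}$. Finally, $u(t)=0$ only if $\mu_t$, and hence $\mu_0$, is Gaussian.
\end{proof}

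\begin{proof}[Proof of Proposition~\ref{p:main}]
Necessity follows from Proposition~\ref{p:implication} and Costa's theorem. Gaussians have type $(\infty,\infty,\infty)$, so it remains to realize a given triple with $a<\infty$.

Call $u$ a \emph{profile} if it comes from a measure with $\sigma=1$, in any dimension. Two operations preserve profiles.
\begin{itemize}
\item \emph{Rational convex combinations.} If $u$ and $v$ are the profiles of $\mu$ on $\RR^D$ and $\nu$ on $\RR^{D'}$, then $\mu^{\otimes(n-k)D'}\otimes\nu^{\otimes kD}$ has profile $(1-\frac kn)u+\frac knv$.
\item \emph{Smoothing by $s>0$.} The profile of $(X_0+\sqrt sZ)/\sqrt{1+s}$ is $t\mapsto u(s+(1+s)t)$. It satisfies any given one of our inequalities on $(0,\infty)$ exactly when $u$ satisfies it on $(s,\infty)$.
\end{itemize}
For a smooth function $u$ on $[0,\infty)$, let
\[
\|u\|_m=\sup_{t\ge0}\,(1+t)^{m+3}|\partial^mu(t)|,\qquad [u]_m=\sup_{t\ge0}\,(1+t)^{m+3}\max\{-\partial^mu(t),0\}.
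\]
Let $\XX$ be the space of those $u$ with $\|u\|_m<\infty$ for all $m\ge0$, and let $\XX_+$ be the subset on which $\inf_t(1+t)^3u(t)>0$. On $\XX$, integration from infinity shows that $\|u\|_m$ and $[u]_m$ are nondecreasing in $m$. We use \eqref{e:conditions}, with $\sigma=1$, to define the three conditions at orders $m\ge2$ for every $u\in\XX$, whether or not it is a profile. Failure of a condition of order $m$ is an open property for $\|\cdot\|_m$.

\emph{Step 1: the type $(a,\infty,\infty)$.} Take a measure from Proposition~\ref{p:examples}(iii), scale it to unit variance, and let $u_0$ be its profile smoothed by $1$. Let $u_1$ be the profile of the fair coin, smoothed by an $s$ so small that \EP3 still fails. The estimates \eqref{e:decay2} and \eqref{e:decayjump} below show that $u_1\in\XX$ and $u_0\in\XX_+$. Both satisfy \McK m for all $m$, and hence so does
\[
u_\theta=(1-\theta)u_0+\theta u_1,\qquad 0\le\theta\le1 .
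\]
The set of $\theta$ for which $u_\theta$ satisfies \EP{a+1} is closed and contains $0$. It does not contain $1$, by Proposition~\ref{p:implication}(i). Let $\theta_*<1$ be its maximum. Then $u_{\theta_*}\in\XX_+$, so by Lemma~\ref{l:stable} below, \EP a holds on a $\|\cdot\|_a$-open set $\mathcal U\subset\XX$ containing $u_{\theta_*}$. For rational $\theta$ slightly larger than $\theta_*$, the function $u=u_\theta$ is a profile of type $(a,\infty,\infty)$ in $\XX_+\cap\mathcal U$.

\emph{Step 2: the type $(a,b,\infty)$, for $b<\infty$.} By Lemma~\ref{l:stable}, \McK b holds on a $\|\cdot\|_b$-open set $\mathcal V\subset\XX$ containing $u$. Take $w_n$ and $\theta_n$ from Lemma~\ref{l:spike} below, and set
\[
v_n=(1-\theta_n)u+\theta_nw_n .
\]
These are profiles in $\XX_+$ satisfying \GCM m for all $m$. Since $\|v_n-u\|_b\to0$, they lie in $\mathcal U\cap\mathcal V$ for large $n$. Since $[v_n]_{b+1}\ge\theta_n[w_n]_{b+1}-\|u\|_{b+1}\to\infty$, they eventually violate \McK{b+1}. They also eventually violate \EP{a+1}, by openness if $a<b$ and by Proposition~\ref{p:implication} if $a=b$. So for large $n$ the profile $v=v_n$ has type $(a,b,\infty)$.

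\emph{Step 3: the type $(a,b,c)$, for $c<\infty$.} Now take $w_n$ and $\theta_n$ from Lemma~\ref{l:code} below. The profiles $(1-\theta_n)v+\theta_nw_n$ converge to $v$ for $\|\cdot\|_c$. For large $n$ they lie in $\mathcal U\cap\mathcal V$, they satisfy \GCM c by Lemma~\ref{l:stable}, and they violate \GCM{c+1}. They violate \McK{b+1}, by openness if $b<c$ and because they violate \GCM{c+1} if $b=c$. In the same way they violate \EP{a+1}. Their type is therefore $(a,b,c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:examples}]
In each case we exhibit the relevant function as the Laplace transform of a nonnegative density.

(i) By an affine change, suppose that $X_0$ equals $1$ and $-1$ with probabilities $p$ and $q=1-p$. Its variance is $\kappa=4pq$. Let $\Lambda(v)=pe^v+qe^{-v}$. Then $(\log\Lambda)''=\kappa/\Lambda^2$. Moreover $\Lambda$ is a translate of $\sqrt\kappa\cosh$, so $\int_\RR dv/\Lambda(v)=\pi/\sqrt\kappa$. The density of $\mu_t$ is
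\[
f(x)=(2\pi t)^{-1/2}e^{-(x^2+1)/(2t)}\Lambda(x/t).
\]
Substituting $x=tv$ in $y'=-\int f\,(\log f)''\,dx$ gives
\begin{equation}\label{e:twopoint}
1-ty'(t)=\frac{e^{-1/(2t)}}{\sqrt{2\pi t}}\int_\RR\frac{\kappa\,e^{-tv^2/2}}{\Lambda(v)}\,dv
=\frac{\kappa}{2\pi}\iint_{\RR^2}e^{-t(v^2+z^2)/2}\,\frac{\cos z}{\Lambda(v)}\,dv\,dz .
\end{equation}
Divide by $t$ and use $t^{-1}e^{-ts}=\int_s^\infty e^{-\lambda t}d\lambda$. With $\ell=\sqrt{2\lambda}$, we obtain $y'(t)=\int_0^\infty e^{-\lambda t}(1-F(\lambda))\,d\lambda$, where
\begin{equation}\label{e:F}
F(\lambda)=\frac\kappa{2\pi}\iint_{v^2+z^2\le\ell^2}\frac{\cos z}{\Lambda(v)}\,dv\,dz
=\frac\kappa\pi\int_{-\ell}^{\ell}\frac{\sin\sqrt{\ell^2-v^2}}{\Lambda(v)}\,dv .
\end{equation}
The last expression gives $|F|\le\sqrt\kappa\le1$, which proves \GCM m for all $m$.

By \eqref{e:twopoint}, $1-ty'$ tends to $0$ faster than any power of $t$ as $t\to0$, and so does $J'=\frac12(y'-1/t)$. Since $N'=2\pi e\cdot e^{2J}ty'$, it follows that
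\[
N'(t)=N'(0^+)+o(t),\qquad N'(0^+)=2\pi e\cdot e^{2J(0^+)}>2\pi e .
\]
If $N'$ were convex, we would have $N'\ge N'(0^+)$ everywhere, contradicting $N\le2\pi e\sigma_t^2$. So \EP3 fails, and the higher orders fail by Proposition~\ref{p:implication}(i).

We also record the decay of $u$. We have
\begin{equation}\label{e:du}
\partial u(t)=\int_0^\infty e^{-\lambda t}\big(1-e^{-\kappa\lambda}-F(\lambda)\big)\,d\lambda .
\end{equation}
The even part of $1/\Lambda(v)$ is $\cosh v/(1+\kappa\sinh^2v)=1+(\frac12-\kappa)v^2+O(v^4)$. So \eqref{e:F} gives $F(\lambda)=\kappa\lambda-\frac12\kappa^2\lambda^2+O(\lambda^3)$ near $0$. The bracket in \eqref{e:du}, being bounded, is thus $O(\lambda^3)$ on $(0,\infty)$. As $u$ vanishes at infinity,
\begin{equation}\label{e:decay2}
|\partial^mu(t)|\le C_m\,t^{-m-3}\qquad(m\ge0,\ t>0).
\end{equation}

(ii) Here $\kappa=1$ and $\Lambda=\cosh$. By \eqref{e:du} it suffices to show that $F(\lambda)\le1-e^{-\ell^2/2}$. If $\ell\ge2$, then
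\[
F(\lambda)\le\frac1\pi\int_{-\ell}^\ell\frac{dv}{\cosh v}=1-\frac4\pi\arctan e^{-\ell}\le1-e^{-\ell}\le1-e^{-\ell^2/2}.
\]
For $\ell\le2$, introduce the even functions $\alpha(x)=e^{x^2/2}\cos x$ and $\beta(x)=e^{x^2/2}/\cosh x$, and note that $\beta\ge1$. On $[0,2]$,
\[
\frac{x-\tanh x}{\cosh x}\le\frac{x^3/3}{1+x^2/2}\le\frac{x^3}3\Big(1-\frac{x^2}{10}\Big)\le\int_0^xs\sin s\,ds=\sin x-x\cos x .
\]
This says that $\beta'\le-\alpha'$ on $[0,2]$, so $\alpha+\beta\le2$ on $[-2,2]$. Hence, for $|v|,|z|\le2$,
\[
\alpha(z)\beta(v)+\alpha(v)\beta(z)\le2-2\big(\beta(v)-1\big)\big(\beta(z)-1\big)\le2 .
\]
The double integral in \eqref{e:F} has integrand $e^{-(v^2+z^2)/2}\alpha(z)\beta(v)$. Symmetrizing it in $v$ and $z$ gives
\[
F(\lambda)\le\frac1{2\pi}\iint_{v^2+z^2\le\ell^2}e^{-(v^2+z^2)/2}\,dv\,dz=1-e^{-\ell^2/2}.
\]

(iii) Let $\Psi(v)=\sqrt{2/\pi}\int_0^ve^{-s^2/2}ds$. Relative to the centered Gaussian of variance $1+t$, the measure $\mu_t$ has density $1+\varepsilon\Psi\big(x/\sqrt{t(1+t)}\big)$. Its second moment is $1+t$. Therefore $N(t)=2\pi e\,(1+t)\,e^{-V(t)}$, where $V$ is twice the relative entropy with respect to that Gaussian. Expanding $(1+x)\log(1+x)$ and using that $\Psi$ is odd,
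\begin{equation}\label{e:V}
V=\sum_{j\ge1}\frac{\varepsilon^{2j}A_j}{j(2j-1)},\qquad A_j(t)=\int_\RR\Psi\big(z/\sqrt t\big)^{2j}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz .
\end{equation}
Put $R=1-e^{-V}-\varepsilon^2A_1$ and $Q=(1+t)R$, so that
\begin{equation}\label{e:Nprime}
\frac{N'}{2\pi e}=1-\varepsilon^2\big((1+t)A_1\big)'-Q' .
\end{equation}
We show that the Laplace density of the term in $\varepsilon^2$ dominates that of $Q'$. Until $\varepsilon$ is fixed, constants do not depend on $\varepsilon$ or $j$.

\emph{The main term.} With $Z,Z',Z''$ independent standard Gaussians, Sheppard's formula gives
\[
A_1(t)=\EE\big[\sgn(Z+\sqrt tZ')\sgn(Z+\sqrt tZ'')\big]=\frac2\pi\arcsin\frac1{1+t}.
\]
From the power series of $\arcsin$ we get $-((1+t)A_1)'=\int_0^\infty e^{-\lambda t}\rho_0(\lambda)\,d\lambda$, where
\[
\rho_0(\lambda)=\sum_{n\ge1}\gamma_n\,e^{-\lambda}\frac{\lambda^{2n}}{(2n)!},\qquad\gamma_n=\frac2\pi\,\frac{2n}{2n+1}\binom{2n}{n}4^{-n}\asymp n^{-1/2}.
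\]
As $\lambda\to\infty$, a Poisson variable of mean $\lambda$ is even and lies in $[2,2\lambda]$ with probability tending to $\frac12$. Also $\rho_0$ is positive, continuous and bounded, and $\rho_0\sim\gamma_1\lambda^2/2$ at $0$. Hence
\begin{equation}\label{e:rho0}
\eta\min\{\lambda^2,\lambda^{-1/2}\}\le\rho_0(\lambda)\le C\lambda^2\qquad(\lambda>0).
\end{equation}

\emph{The remainder.} On the two sectors $|\arg(\pm v)|\le\pi/5$ we have $|e^{-v^2/2}|\le e^{-\eta|v|^2}$, and consequently
\[
|\Psi(v)|\le C\min\{1,|v|\},\qquad|\Psi(v)^2-1|\le Ce^{-\eta|v|^2},\qquad\big|\Psi(v)-\sqrt{2/\pi}\,v\big|\le C|v|^3 .
\]
For $t$ in $\Omega=\{t\ne0:|\arg t|<4\pi/5\}$, define $A_j(t)$ by moving the integral in \eqref{e:V} to a line $e^{i\omega}\RR$ with $|\omega|<\pi/5$ and $|\omega-\frac12\arg t|<\pi/5$. One such angle is $\omega=\frac14\arg t$. By Cauchy's theorem the value does not depend on $\omega$, so $A_j$ is holomorphic on $\Omega$. The Gaussian moments are unchanged by the rotation. The bounds on $\Psi$ therefore give, throughout $\Omega$,
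\begin{gather*}
|A_j|\le C^j,\qquad|A_j-1|\le C^j|t|^{1/2}\qquad(j\ge1),\\
A_1=\frac2{\pi t}+O(|t|^{-2}),\qquad A_2=3\Big(\frac2{\pi t}\Big)^2+O(|t|^{-3}),\qquad|A_j|\le C^j|t|^{-3}\quad(j\ge3).
\end{gather*}
So $V$ and $R$ are holomorphic on $\Omega$ for small $\varepsilon$. For $|t|\ge1$,
\[
R=\varepsilon^4\Big(\frac{A_2}6-\frac{A_1^2}2\Big)+O(\varepsilon^6|t|^{-3})=O(\varepsilon^4|t|^{-3}),
\]
because the terms in $t^{-2}$ cancel. For $|t|\le1$, let $V_0=O(\varepsilon^2)$ and $R_0=O(\varepsilon^4)$ be the constants obtained from $V$ and $R$ by replacing every $A_j$ by $1$. Write $R=(V-\varepsilon^2A_1)+(1-e^{-V}-V)$. The first bracket involves only the terms $j\ge2$. For the second, $V-V_0=O(\varepsilon^2|t|^{1/2})$, and $x\mapsto1-e^{-x}-x$ has derivative $O(\varepsilon^2)$ between $V_0$ and $V$. Thus $R-R_0=O(\varepsilon^4|t|^{1/2})$.

Altogether, $|Q|\le C\varepsilon^4|t|^{-2}$ and $|Q-R_0|\le C\varepsilon^4|t|^{1/2}$ on all of $\Omega$. By Cauchy's estimates,
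\[
|Q'(t)|\le C\varepsilon^4\min\{|t|^{-3},|t|^{-1/2}\}\qquad\text{for }|\arg t|\le3\pi/4 .
\]
We now use the classical Laplace inversion along a Hankel contour. Let $\Gamma_r$ consist of the rays $\{\arg z=\pm3\pi/4,\ |z|\ge r\}$ and the arc $\{|z|=r,\ |\arg z|\le3\pi/4\}$, oriented upwards. The function
\[
\rho_1(\lambda)=-\frac1{2\pi i}\int_{\Gamma_r}e^{\lambda z}Q'(z)\,dz
\]
is real and does not depend on $r>0$. Taking $r<t$, Fubini's theorem and Cauchy's formula give $\int_0^\infty e^{-\lambda t}\rho_1(\lambda)\,d\lambda=-Q'(t)$. Taking $r=1/\lambda$ gives
\begin{equation}\label{e:rho1}
|\rho_1(\lambda)|\le C\varepsilon^4\min\{\lambda^2,\lambda^{-1/2}\}.
\end{equation}

\emph{Conclusion.} By \eqref{e:rho0} and \eqref{e:rho1}, for small $\varepsilon$ the function $\rho=\varepsilon^2\rho_0+\rho_1$ lies between $\frac12\varepsilon^2\rho_0$ and $2\varepsilon^2\rho_0$. Fix such an $\varepsilon$. By \eqref{e:Nprime},
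\[
\frac{N'(t)}{2\pi e}=1+\int_0^\infty e^{-\lambda t}\rho(\lambda)\,d\lambda ,
\]
which proves \EP m for all $m$.

Again we record the decay of $u$. Since $\sigma^2=1-2\varepsilon^2/\pi$, the function $G=\varepsilon^2((1+t)A_1-2/\pi)+Q$ vanishes at infinity. So $G(t)=\int_0^\infty e^{-\lambda t}\rho(\lambda)\,d\lambda/\lambda$. By \eqref{e:rho0}, $G\ge\eta t^{-2}$ and $|\partial^mG|\le C_mt^{-m-2}$ for $t\ge1$. As $u=-\log(1-G/\sigma_t^2)$ and $G/\sigma_t^2\le\frac12$ for $t\ge1$,
\begin{equation}\label{e:decayjump}
u(t)\ge\eta\,t^{-3},\qquad|\partial^mu(t)|\le C_m\,t^{-m-3}\qquad(m\ge0,\ t\ge1).
\end{equation}
This completes the proof.
\end{proof}

It remains to prove the lemmas. The first collects two standard estimates.

\begin{lemma}\label{l:apriori}
\begin{enumerate}
\item[(i)] For every $\mu_0$ on $\RR^D$ with finite second moment, $y$ is smooth on $(0,\infty)$ and $|y^{(m)}(t)|\le C_{m,D}\,t^{-m}$ for $m\ge1$. The constant does not depend on $\mu_0$.
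\item[(ii)] Suppose that $X_0$ is centered, has covariance $I_D$ and has all moments finite. Let $X_0'$ be an independent copy, and let
\[
K_r(x,x')=(1-r^2)^{-D/2}\exp\Big(\frac{2r\,x\cdot x'-r^2(|x|^2+|x'|^2)}{2(1-r^2)}\Big)
\]
be the Mehler kernel. If $(1+t)^{-1}\le r_0<1$, then
\[
u(t)\le2\big(r_0(1+t)\big)^{-k}\big(\EE K_{r_0}(X_0,X_0')-1\big)
\]
with $k=3$. If $X_0$ is symmetric, this holds with $k=4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_\alpha$ be the Hermite polynomials, indexed by multi-indices $\alpha$.

(i) Let $f$ be the density of $\mu_t$ and let $S_\alpha=\nabla^\alpha f/f$. Then
\[
S_\alpha(x)=(-1)^{|\alpha|}\,t^{-|\alpha|/2}\,\EE\big[H_\alpha(Z)\mid X_0+\sqrt tZ=x\big].
\]
By Jensen's inequality, $\|S_\alpha\|_{L^q(\mu_t)}\le C_{\alpha,q}\,t^{-|\alpha|/2}$ for $1\le q<\infty$. By the heat equation, the $(m-1)$-th time-derivative of $|\nabla f|^2/f$ is a universal linear combination of terms $f\prod_iS_{\alpha_i}$ with $\sum_i|\alpha_i|=2m$. By H\"older's inequality its norm in $L^1(dx)$ is at most $C_{m,D}\,t^{-m}$. These bounds, valid for all $m$, also justify differentiating under the integral.

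(ii) Put $r=(1+t)^{-1}$. Let $\chi(r)$ be the $\chi^2$-divergence of the law of $\sqrt rX_0+\sqrt{1-r}\,Z$ from the standard Gaussian. It dominates the relative entropy, so $u(t)\le2\chi(r)$. A Gaussian integration gives $\chi(r)=\EE K_r(X_0,X_0')-1$. If $\chi(r_0)$ is finite, Parseval's identity gives, for $r\le r_0$,
\[
\chi(r)=\sum_{|\alpha|\ge1}r^{|\alpha|}\,\frac{(\EE H_\alpha(X_0))^2}{\alpha!}.
\]
The terms with $|\alpha|<k$ vanish, so $\chi(r)\le(r/r_0)^k\chi(r_0)$.
\end{proof}

\begin{lemma}\label{l:stable}
Let $m\ge2$, and let $u\in\XX_+$ satisfy one of the three conditions at order $m+1$. Then every $v\in\XX$ with $\|v-u\|_m$ small enough satisfies the same condition at order $m$.
\end{lemma}

\begin{proof}
According to the condition, let $(\varphi,k,n)$ be
\[
(G,\,2,\,m),\qquad(u,\,3,\,m)\qquad\text{or}\qquad\big((1+t)^{-1}+\partial u,\ 1,\ m-1\big).
\]
Then $\partial^{n+1}\varphi\ge0$, and $|\partial^j\varphi|\le C(1+t)^{-k-j}$ for $0\le j\le n$. By integration from infinity, $\partial^j\varphi$ is nonnegative and nonincreasing for these $j$. We claim that
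\[
\partial^j\varphi\ge\eta_j(1+t)^{-k-j}\qquad(0\le j\le n)
\]
with $\eta_j>0$. For $j=0$ this follows from $u\in\XX_+$ in the first two cases. In the third, it holds because $\varphi$ is nonincreasing and $(1+t)\varphi\to1$. Suppose the claim holds for $j-1$, and define $t'$ by $1+t'=L(1+t)$ with $L>1$. Then
\[
(L-1)(1+t)\,\partial^j\varphi(t)\ge\partial^{j-1}\varphi(t)-\partial^{j-1}\varphi(t')\ge\big(\eta_{j-1}-CL^{1-k-j}\big)(1+t)^{1-k-j},
\]
and a large $L$ gives the claim for $j$.

By the formulas of Leibniz and Fa\`a di Bruno, replacing $u$ by $v$ with $\|v-u\|_m\le1$ changes $(1+t)^{k+n}\partial^n\varphi$ by $O(\|v-u\|_m)$, uniformly in $t$. So this quantity remains positive when $\|v-u\|_m$ is small.
\end{proof}

The next lemma is a one-sided inequality of Landau--Kolmogorov type. We use it to turn a phase transition into a large derivative of the wrong sign.

\begin{lemma}\label{l:interp}
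\begin{enumerate}
\item[(i)] Let $k\ge1$, $\tau>0$ and $B\ge0$. If $\varphi$ is smooth, with $|\varphi|\le A$ and $\partial^{k+1}\varphi\ge-B$ on $[x-k\tau,x+k\tau]$, then $|\partial^k\varphi(x)|\le(2/\tau)^kA+k\tau B$.
\item[(ii)] Let $\varphi_n$ be smooth and uniformly bounded on $[\frac12,2]$, with a pointwise limit that is not differentiable at $1$. Then $\inf_{[1/2,2]}\partial^3\varphi_n\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the mean value theorem for $k$-th differences of step $\tau$, there are points $x_-\in[x-k\tau,x]$ and $x_+\in[x,x+k\tau]$ with $|\partial^k\varphi(x_\pm)|\le(2/\tau)^kA$. Since $(\partial^k\varphi)'\le B$,
\[
\partial^k\varphi(x_+)-k\tau B\le\partial^k\varphi(x)\le\partial^k\varphi(x_-)+k\tau B .
\]

(ii) Otherwise, by (i) with $k=2$ and $\tau=\frac18$, a subsequence has uniformly bounded second derivatives on $[\frac34,\frac54]$. The limit is then $C^1$ there, a contradiction.
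\end{proof}

\begin{lemma}\label{l:spike}
For every integer $b\ge2$ there are profiles $w_n\in\XX$ satisfying \GCM m for all $m$, and rationals $\theta_n\in(0,1)$, such that
\[
\theta_n\to0,\qquad\theta_n\|w_n\|_b\to0,\qquad\theta_n[w_n]_{b+1}\to\infty .
\]
\end{lemma}

\begin{proof}
Let $X_0$ equal $\sqrt{q/p}$ with probability $p$ and $-\sqrt{p/q}$ with probability $q=1-p$. Let $u$ be its profile, and let $w(t)=u(1+2t)$ be the smoothing by $1$. By Proposition~\ref{p:examples}(i) and \eqref{e:decay2}, $w$ satisfies \GCM m for all $m$ and lies in $\XX$. We let $p\to0$, with constants independent of $p$, and set
\[
T=\frac1{2p\log(1/p)} .
\]

We first show that
\begin{equation}\label{e:size}
u(t)\le CT^2t^{-3}\qquad(t>0).
\end{equation}
For $t\le4T$ this follows from $u\le1/t$. For $t\ge4T$ it follows from Lemma~\ref{l:apriori}(ii) with $r_0=1/(4T)$. Indeed, the two atoms have opposite signs and $e^{r_0/p}=p^{-1/2}$, so
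\[
\EE K_{r_0}(X_0,X_0')\le(1-r_0^2)^{-1/2}\big(e^{r_0p/q}+p^2e^{r_0/p}\big)=1+O(1/T).
\]

Next we show that
\begin{equation}\label{e:corner}
T\,u(Ts)\longrightarrow\max\{1/s-1,\,0\}\qquad(s>0).
\end{equation}
Let $s<1$ and choose $\zeta\in(\sqrt s,1)$. The atoms are at distance $L=(pq)^{-1/2}$, and $L^2/(2T)\ge\log(1/p)$. Given $X_0+\sqrt{Ts}\,Z$, guess the upper atom when the observation exceeds the lower atom by more than $\zeta L$. The probability of error is at most
\[
p\cdot p^{(1-\zeta)^2/s}+p^{\zeta^2/s}=o(p).
\]
By Fano's inequality, the conditional entropy of $X_0$ is $o(p\log(1/p))$. The Shannon entropy of $X_0$ is asymptotic to $p\log(1/p)$, so $2TJ(Ts)\to1$. By \eqref{e:basic} this proves \eqref{e:corner} for $s<1$. The case $s\ge1$ follows, since $u$ is nonnegative and nonincreasing.

The functions in \eqref{e:corner} lie between $0$ and $1/s$. Lemma~\ref{l:interp}(ii) therefore gives $T^4\inf_{[T/2,2T]}\partial^3u\to-\infty$, so that $[w]_3/T^2\to\infty$. Put $B=[w]_{b+1}$. Since $B\ge[w]_3$, also $B/T^2\to\infty$.

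For $t\ge2$ and $\tau\le1/(2b)$, apply Lemma~\ref{l:interp}(i) to $s\mapsto t^3u(ts)$ at $x=1$, with $k=b$. Using \eqref{e:size},
\[
t^{b+3}|\partial^bu(t)|\le C\big(\tau^{-b}T^2+\tau B\big).
\]
For $1\le t\le2$ the left side is bounded, by Lemma~\ref{l:apriori}(i). Hence $\limsup_{p\to0}\|w\|_b/B\le C\tau$ for every small $\tau$, and so $1+\|w\|_b=o(B)$. It remains to take a sequence $p\to0$ and rationals $\theta\sim\big(B(1+\|w\|_b)\big)^{-1/2}$.
\end{proof}

\begin{lemma}\label{l:code}
For every integer $c\ge2$ there are profiles $w_n\in\XX$ and rationals $\theta_n\in(0,1)$ such that
\[
\theta_n\to0,\qquad\theta_n\|w_n\|_c\to0,\qquad\theta_n\inf_{t>0}\partial^{c+1}w_n(t)\to-\infty .
\]
\end{lemma}

\begin{proof}
We first find a symmetric, finitely supported vector that violates \GCM{c+1}, and then place it at a small scale inside an isotropic vector.

Shannon's coding theorem for the Gaussian channel \cite[Chapter 9]{CT06} states the following. For every rate $\varrho<\frac12\log2$, there are sets of at least $e^{\varrho d}$ points in the ball of radius $\sqrt d$ of $\RR^d$, such that a uniformly chosen point can be recovered after the addition of $Z$ with error probability tending to $0$ as $d\to\infty$. A diagonal argument and Fano's inequality then give finitely supported vectors $U_d$ with $|U_d|^2\le d$, whose Shannon entropies $H(U_d)$ and mutual informations $J_d$ satisfy
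\[
H(U_d)/d\to\tfrac12\log2,\qquad J_d(1)/d\to\tfrac12\log2 .
\]
Multiplying $U_d$ by an independent fair sign increases $H(U_d)$ by at most $\log2$ and does not decrease $J_d$. So we may take $U_d$ symmetric.

By \eqref{e:basic}, the function $\varphi_d(t)=\log(1+1/t)-2J_d(t)/d$ is nonincreasing and lies between $0$ and $1/t$. For $t\le1$ we have $J_d(1)\le J_d(t)\le H(U_d)$. It follows that
\[
\varphi_d(t)\longrightarrow\max\{\log(1+1/t)-\log2,\,0\}\qquad(t>0).
\]
The function $y$ associated with $U_d$ has $y'''=2(1+t)^{-3}+\partial^3\varphi_d$. So by Lemma~\ref{l:interp}(ii), \GCM3 fails for some $U=U_d$. Fix this $d$, and write $y_U$ for its function $y$. Integration from infinity, as in Proposition~\ref{p:implication}(i), shows that \GCM{c+1} fails too. Thus
\[
\partial^{c+1}y_U(2s_0)>0\qquad\text{for some }s_0>0 .
\]

Let $\xi$ be uniform on $\{-1,1\}^d$ and let $Z'$ be standard Gaussian, with $\xi,U,Z,Z'$ independent. For small $\delta>0$ put
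\[
W=\big((1-\delta s_0)I_d-\delta\operatorname{Cov}U\big)^{1/2}\xi,\qquad X_0=W+\sqrt\delta\,\big(U+\sqrt{s_0}\,Z'\big).
\]
Then $X_0$ is symmetric and has covariance $I_d$. Its profile is
\[
w(t)=\log\frac{2\pi e(1+t)}\delta-Y_\delta\Big(s_0+\frac t\delta\Big),\qquad\text{where}\quad Y_\delta(s)=\frac2d\,h\Big(\frac W{\sqrt\delta}+U+\sqrt sZ\Big).
\]
The difference $Y_\delta(s)-y_U(s)$ is $2/d$ times the mutual information between $\xi$ and $W/\sqrt\delta+U+\sqrt sZ$. As $\delta\to0$, the distances between the $2^d$ values of $W/\sqrt\delta$ tend to infinity. So by Fano's inequality this difference tends to the constant $2\log2$. By Lemma~\ref{l:apriori}(i) and the Arzel\`a--Ascoli theorem, every derivative of $Y_\delta$ then converges to that of $y_U$. Hence
\begin{equation}\label{e:violation}
\delta^{c+1}\,\partial^{c+1}w(\delta s_0)\longrightarrow-\partial^{c+1}y_U(2s_0)<0 .
\end{equation}

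We now bound $w$, with constants independent of $\delta$. It is smooth on $[0,\infty)$, and Lemma~\ref{l:apriori}(i) gives $|\partial^mw(t)|\le C_m(\delta+t)^{-m}$ for $m\ge1$. Next, $K_{1/2}(x,x')\le Ce^{(|x|^2+|x'|^2)/6}$, and $\EE e^{|X_0|^2/6}\le C$ for small $\delta$. So Lemma~\ref{l:apriori}(ii) gives $w(t)\le Ct^{-4}$ for $t\ge1$. Apply the classical interpolation inequality on $[1,2]$,
\[
\sup|\varphi^{(m)}|\le C_m\Big(\sup|\varphi|^{3/4}\,\sup|\varphi^{(4m)}|^{1/4}+\sup|\varphi|\Big),
\]
to $\varphi(s)=w(ts)$. This yields $|\partial^mw(t)|\le C_mt^{-m-3}$ for $t\ge1$. Therefore $w\in\XX$ and $\|w\|_c\le C\delta^{-c}$. In view of \eqref{e:violation}, the choice $\delta=n^{-2}$ and $\theta_n=n^{-2c-1}$, for large $n$, proves the lemma.
\end{proof}

\end{document}
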